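\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eig}{\mathrm{eig}}
\newcommand{\diag}{\mathrm{diag}}

\title{Uncertainty Autoencoders at High Noise:\\ Principal Components via Two Jensen Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An uncertainty autoencoder chooses noisy measurements that are as informative as possible about the data. Grover and Ermon's main theorem describes the best linear encoder in the limit of large Gaussian noise in terms of principal components. We give a short, self-contained proof. Two applications of Jensen's inequality show that, at every noise level $\sigma$, the mutual information lies between $V/(2\sigma^2+2k^2)$ and $V/(2\sigma^2)$, where $V$ is the variance of the encoded data and $k$ bounds their norm. The theorem follows with an explicit rate, without expanding the mutual information or exchanging a limit with an integral. We also identify the limiting encoders, which shows that the scaling in the original statement needs a qualification.
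\end{abstract}

\section{INTRODUCTION}

Two common criteria for choosing a low-dimensional projection are the variance it retains and the information it carries. The first leads to principal component analysis (PCA). The second is the objective of the uncertainty autoencoder (UAE) of Grover and Ermon~\cite{ge}. Their main theorem \cite[Theorem~2]{ge} says that, for a finite dataset and an optimal decoder, the two criteria select the same linear encoders as the measurement noise grows.

The argument in \cite{ge} replaces the mutual information by a pairwise surrogate and studies the error using dominated convergence, L'H\^opital's rule, Dini's theorem and Berge's maximum theorem. Another route is to quote the low signal-to-noise expansion of mutual information \cite{gsv,carson}. The work then lies in the remainder estimate for that expansion.

In this note, we avoid estimating a remainder. The measurements are sub-Gaussian, with a variance parameter that exceeds the noise variance by at most a constant. A standard change-of-measure argument turns this fact into a lower bound on the mutual information. That bound has the same form as the usual upper bound, with the noise variance increased by the same constant. Each bound takes one displayed line. Their ratio does not depend on the encoder and tends to one, so the statement about optimizers takes one more line. The rest is the linear algebra of PCA.

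We work under the original hypotheses, but one point in the original conclusion needs care. It gives the optimal matrix as the top $m$ eigenvectors up to a positive constant. Up to a rotation of the measurements, this is correct among matrices with orthogonal rows of equal length. If only the Frobenius norm is constrained, each eigenvector needs its own scale, and some scales can be zero. We prove both versions, and give a four-point dataset on which a single common scale is not optimal under the Frobenius constraint.

\section{PRELIMINARIES}\label{sec:prelim}

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_F$ is the Frobenius norm.

\paragraph{Linear UAEs.} Let $X$ be uniform on a set $\D\subset\R^n$ of $N\ge2$ points, each of norm at most $k_1$. (For a single point, every encoder is optimal.) Fix $1\le m\le n$ and $k_2>0$, and put $k=k_1k_2$. An encoder is a matrix in
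\[
\mathcal B=\{W\in\R^{m\times n}:\|W\|_F\le k_2\},
\]
and its measurements are $Y=WX+\epsilon$, where $\epsilon\sim\mathcal N(0,\sigma^2I_m)$ is independent of $X$. Write $q(y\mid x)$ and $q(y)$ for the conditional and marginal densities of $Y$. The mutual information is
\[
I_\sigma(W)=\E\log\frac{q(Y\mid X)}{q(Y)}.
\]
The optimal decoder is the posterior $q(x\mid y)$. With this decoder the UAE objective equals $\E\log q(X\mid Y)=I_\sigma(W)-\log N$, so an optimal encoder is a maximizer of $I_\sigma$.\footnote{Maximizers, whose existence is presupposed in \cite{ge}, exist on every nonempty closed subset of $\mathcal B$. Indeed, $I_\sigma(W)=-\E\log\frac1N\sum_{x\in\D}\exp\big((\|\epsilon\|^2-\|W(X-x)+\epsilon\|^2)/2\sigma^2\big)$. For fixed $\sigma$, each exponent is Lipschitz in $W\in\mathcal B$ with constant $O(1+\|\epsilon\|)$. The logarithm changes by at most the largest change in an exponent, so $I_\sigma$ is Lipschitz.}

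\paragraph{PCA.} Let $\mu$ and $\Sigma$ be the mean and covariance of $X$. Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $\Sigma$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$, and note that $\lambda_1>0$. We write $\eig_m(\Sigma)$ for any matrix whose rows are orthonormal eigenvectors for $\lambda_1,\dots,\lambda_m$, in that order. The scatter matrix used in \cite{ge} has the same eigenvectors, because
\[
\sum_{x,x'\in\D}(x-x')(x-x')^T=2N^2\Sigma.
\]
The variance retained by an encoder is
\begin{equation}\label{eq:V}
V(W)=\E\|W(X-\mu)\|^2=\frac1{2N^2}\sum_{x,x'\in\D}\|Wx-Wx'\|^2=\sum_{i=1}^n\lambda_i\|Wv_i\|^2 .
\end{equation}
PCA restricts attention to orthonormal directions. Allowing a common scale gives the class
\[
\mathcal O=\{W\in\mathcal B: WW^T=cI_m\text{ for some }c\ge0\}.
\]

\paragraph{Hoeffding's lemma \cite{hoeffding}.} If $\xi$ takes finitely many values, all in $[-b,b]$, then
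\begin{equation}\label{eq:hoeffding}
\E e^{\xi-\E\xi}\le e^{b^2/2}.
\end{equation}
To see this, let $\psi(t)=\log\E e^{t(\xi-\E\xi)}$, so that $\psi(0)=\psi'(0)=0$. The second derivative $\psi''(t)$ is the variance of $\xi$ after its law is reweighted in proportion to $e^{t\xi}$, and so is at most $b^2$. Hence $\psi(1)\le b^2/2$.

\section{THEORETICAL ANALYSIS}

We first compare information with variance and then read off the optimal encoders. Appendix~\ref{app} contains complete proofs of both results.

\subsection{Information and variance}

\begin{theorem}\label{thm:bound}
For every $W\in\mathcal B$ and every $\sigma>0$,
\begin{equation}\label{eq:bound}
\frac{V(W)}{2(\sigma^2+k^2)}\;\le\; I_\sigma(W)\;\le\;\frac{V(W)}{2\sigma^2}.
\end{equation}
\end{theorem}

Thus the UAE and PCA criteria agree, after rescaling, up to the factor
\[
\rho_\sigma=\frac{\sigma^2}{\sigma^2+k^2}.
\]
Given $k$, this factor is independent of the encoder, the dimensions and the size of the dataset.

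\subsection{Optimal encodings}

The next result is the theorem of Grover and Ermon, with the feasible set and the symmetries of the problem made explicit.

\begin{theorem}\label{thm:pca}
Let $\mathcal W$ be any nonempty closed subset of $\mathcal B$. Let $W_\sigma$ maximize $I_\sigma$ over $\mathcal W$, and let $\mathcal W^*$ be the set of maximizers of $V$ over $\mathcal W$. For all $W^*\in\mathcal W^*$ and $\sigma>0$,
\begin{equation}\label{eq:rate}
V(W_\sigma)\ge\rho_\sigma V(W^*)\qquad\text{and}\qquad I_\sigma(W^*)\ge\rho_\sigma I_\sigma(W_\sigma).
\end{equation}
As $\sigma\to\infty$, the distance from $W_\sigma$ to $\mathcal W^*$ tends to zero. Moreover, with $R$ ranging over the $m\times m$ orthogonal matrices:
\begin{enumerate}
\item[(a)] If $\mathcal W=\mathcal O$, then $\mathcal W^*$ consists of the matrices
\[
W^*=\frac{k_2}{\sqrt m}\,R\;\eig_m(\Sigma).
\]
\item[(b)] If $\mathcal W=\mathcal B$, then $\mathcal W^*$ consists of the matrices
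\[
W^*=R\;\diag(s_1,\dots,s_m)\;\eig_m(\Sigma),
\]
where $s_i\ge0$, $\sum_is_i^2=k_2^2$, and $s_i=0$ whenever $\lambda_i<\lambda_1$.
\end{enumerate}
\end{theorem}

The argument in \cite{ge} ends by asserting convergence to the maximizer of the pairwise sum in Eq.~\eqref{eq:V}, which it assumes to be identifiable. Theorem~\ref{thm:pca} gives this convergence for every closed feasible set and needs no such assumption. The factor $R$ cannot be removed, since rotating the measurements leaves $I_\sigma$ unchanged.

For $m=1$, parts (a) and (b) coincide. For $m\ge2$ and $\lambda_1>\lambda_m$, part (b) shows that the original statement is false if it is read as optimality of a single multiple of $\eig_m(\Sigma)$ over all of $\mathcal B$. For a concrete case, take
\[
\D=\{(\pm2,0,0),\,(0,\pm1,0)\},\qquad m=2,\qquad k_1=2,\qquad k_2=1,
\]
so that $\Sigma=\diag(2,\frac12,0)$. Every feasible multiple of $\eig_2(\Sigma)$ has $V\le5/4$, and hence $I_\sigma\le5/(8\sigma^2)$. The encoder with rows $(1,0,0)$ and $(0,0,0)$ has $V=2$, and hence $I_\sigma\ge1/(\sigma^2+4)$. It is strictly better for all $\sigma\ge3$, by a factor of at least $8/5$ in the limit.

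\section{RELATED WORK}

We compare the proof with the earlier routes to the theorem and record where its ingredients come from.

\paragraph{Uncertainty autoencoders.} Learning informative projections from a training set, and its relation to PCA, was studied by Weiss, Chang and Freeman~\cite{weiss}. The theorem considered here is from \cite{ge}, and we use no step of its proof. That proof writes $-I_\sigma=C+S$, with surrogate $C=-V/\sigma^2$ and slack $S$, and asserts that $S/C\to0$. By Theorem~\ref{thm:bound}, the limit is in fact $-1/2$ whenever $V>0$. The surrogate is therefore off by a factor of two, although it has the right maximizers.

\paragraph{Low signal-to-noise expansions.} For fixed $W$, the formula $I_\sigma=V/(2\sigma^2)+o(\sigma^{-2})$ is classical; see Lapidoth and Shamai~\cite{ls}, Verd\'u~\cite{verdu}, and Guo, Shamai and Verd\'u \cite[Lemma~1 and Theorem~2]{gsv}. Carson et al.\ \cite[Remark~1]{carson} apply it to projection design, which is the closest earlier treatment of our problem that we know. The concentration of all power on a leading eigenvector, as in part (b), is also known \cite{sde}.

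The proof of the expansion in \cite[Appendix~II]{gsv} subtracts from a Gaussian term the divergence between the output law and a Gaussian, and must then show that this divergence is $o(\sigma^{-2})$. Alternatively, one can first prove that the derivative of the information is half the minimum mean-square error, and then take the limit of that error. These arguments cover all inputs of finite variance, which is more than the theorem requires. Our proof uses only the sign of such a divergence. A second application of Jensen's inequality replaces the estimate of its size, and the result is uniform in $W$ and valid for every $\sigma$.

\paragraph{Variational bounds.} The tools behind Eq.~\eqref{eq:bound} are standard. The upper bound is the usual comparison with pure noise \cite[Eq.~(65)]{gsv}. The lower bound is an instance of the transportation lemma \cite[Lemma~4.18]{blm}, by which shifting the mean of a sub-Gaussian variable costs a quadratic amount of relative entropy. Versions for mutual information appear in \cite{rz,bo}, and \cite[Lemma~1]{subg} proves a vector version with the same test function that we use. Our contribution is to apply this argument to the \emph{measurements}, whose conditional mean is simply $WX$, and to observe that it then meets the upper bound closely enough to prove the theorem. The linear algebra for part (a) is the usual proof of Fan's maximum principle~\cite{fan}.

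\section{CONCLUSION}

The agreement between linear uncertainty autoencoders and PCA at high noise follows from a two-sided bound that holds at every noise level. The bound also quantifies the limit: on any closed feasible set, an encoder of maximal variance loses at most a fraction $k^2/(\sigma^2+k^2)$ of the attainable information. Whether the limiting encoder keeps all $m$ principal components or only the leading eigenspace is decided by the constraint on its rows.

\begin{thebibliography}{99}
\small
\bibitem{ge} A.~Grover and S.~Ermon. Uncertainty autoencoders: Learning compressed representations via variational information maximization. In \emph{AISTATS}, 2019. arXiv:1812.10539.

\bibitem{gsv} D.~Guo, S.~Shamai, and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory}, 51(4), 2005. arXiv:cs/0412108 (whose numbering we follow).

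\bibitem{carson} W.~R. Carson, M.~Chen, M.~R.~D. Rodrigues, R.~Calderbank, and L.~Carin. Communications-inspired projection design with application to compressive sensing. \emph{SIAM J. Imaging Sci.}, 5(4), 2012. arXiv:1206.1973.

\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.

\bibitem{weiss} Y.~Weiss, H.~S. Chang, and W.~T. Freeman. Learning compressed sensing. In \emph{Allerton Conference}, 2007.

\bibitem{ls} A.~Lapidoth and S.~Shamai. Fading channels: How perfect need ``perfect side information'' be? \emph{IEEE Trans. Inf. Theory}, 48(5), 2002.

\bibitem{verdu} S.~Verd\'u. Spectral efficiency in the wideband regime. \emph{IEEE Trans. Inf. Theory}, 48(6), 2002.

\bibitem{sde} N.~Shlezinger, R.~Dabora, and Y.~C. Eldar. Measurement matrix design for phase retrieval based on mutual information. arXiv:1704.08021, 2017.

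\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem{rz} D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using information theory. In \emph{AISTATS}, 2016.

\bibitem{bo} L.~P. Barnes and A.~\"Ozg\"ur. Fisher information and mutual information constraints. arXiv:2102.05802, 2021.

\bibitem{subg} \emph{Information, estimation and the sub-Gaussian comparison theorem}. Preprint, arXiv:2612.31552, 2026.

\bibitem{fan} K.~Fan. On a theorem of Weyl concerning eigenvalues of linear transformations I. \emph{Proc. Natl. Acad. Sci. USA}, 35, 1949.
\end{thebibliography}

\appendix
\section{Proofs of Theoretical Results}\label{app}

\subsection{Proof of Theorem~\ref{thm:bound}}

\begin{proof}
Translating $Y$ does not change the mutual information, so we take $Y=W(X-\mu)+\epsilon$. Put $\tau^2=\sigma^2+k^2$. For each $a\in\R^m$ we have $|\langle a,WX\rangle|\le k\|a\|$. Eq.~\eqref{eq:hoeffding} and the independence of $\epsilon$ give
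\begin{equation}\label{eq:mgf}
\int q(y)\,e^{\langle a,y\rangle}\,\mathrm dy\le e^{k^2\|a\|^2/2}\,e^{\sigma^2\|a\|^2/2}=e^{\tau^2\|a\|^2/2}.
\end{equation}
Define
\[
T(x,y)=\langle W(x-\mu),y\rangle-\tfrac12\|W(x-\mu)\|^2,\qquad\text{so that}\qquad \E\,T(X,Y)=\tfrac12V(W).
\]
We now apply Jensen's inequality $\E\log Z\le\log\E Z$ twice. In each case $|\log Z|$ is at most a constant times $1+\|Y\|^2$, so the expectations exist.

\medskip\noindent\textbf{Upper bound.} If $g$ is the density of $\epsilon$, then $q(y\mid x)=g(y)\,e^{T(x,y)/\sigma^2}$. Hence
\[
I_\sigma(W)-\frac{V(W)}{2\sigma^2}=\E\log\frac{g(Y)}{q(Y)}\le\log\int g(y)\,\mathrm dy=0.
\]

\noindent\textbf{Lower bound.} Eq.~\eqref{eq:mgf} with $a=W(x-\mu)/\tau^2$ says that $\int q(y)\,e^{T(x,y)/\tau^2}\,\mathrm dy\le1$ for every $x$. Hence
\[
\frac{V(W)}{2\tau^2}-I_\sigma(W)=\E\log\frac{q(Y)\,e^{T(X,Y)/\tau^2}}{q(Y\mid X)}\le\log\Big(\frac1N\sum_{x\in\D}\int q(y)\,e^{T(x,y)/\tau^2}\,\mathrm dy\Big)\le0.\qedhere
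\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pca}}

\begin{proof}
By Theorem~\ref{thm:bound} and the optimality of $W^*$ and $W_\sigma$,
\[
\rho_\sigma V(W^*)\le2\sigma^2I_\sigma(W^*)\le2\sigma^2I_\sigma(W_\sigma)\le V(W_\sigma)\le V(W^*).
\]
This gives both inequalities in Eq.~\eqref{eq:rate}. Since $\rho_\sigma\to1$ and $V$ is continuous, every limit point of $W_\sigma$ as $\sigma\to\infty$ lies in $\mathcal W^*$. Since $\mathcal W$ is compact, the distance from $W_\sigma$ to $\mathcal W^*$ tends to zero. It remains to maximize $V$.

\medskip\noindent\textbf{Part (a).} Write $W=\sqrt c\,A$, where $A$ has orthonormal rows and $0\le c\le k_2^2/m$. Let $p_i=\|Av_i\|^2$ be the squared length of the projection of $v_i$ onto the row space of $A$. Then $0\le p_i\le1$, $\sum_ip_i=m$, and $V(W)=c\sum_i\lambda_ip_i$. Moreover,
\[
\sum_{i\le m}\lambda_i-\sum_{i=1}^n\lambda_ip_i=\sum_{i\le m}(\lambda_i-\lambda_m)(1-p_i)+\sum_{i>m}(\lambda_m-\lambda_i)\,p_i .
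\]
All terms on the right are nonnegative, and they vanish when $A$ has rows $v_1,\dots,v_m$. So $W$ is a maximizer exactly when $c=k_2^2/m$ and all these terms vanish. They vanish exactly when the row space contains every $v_i$ with $\lambda_i>\lambda_m$ and is orthogonal to every $v_i$ with $\lambda_i<\lambda_m$. Equivalently, the row space has an orthonormal basis of eigenvectors for $\lambda_1,\dots,\lambda_m$, that is, $A=R\,\eig_m(\Sigma)$.

\medskip\noindent\textbf{Part (b).} By Eq.~\eqref{eq:V},
\[
V(W)\le\lambda_1\sum_i\|Wv_i\|^2=\lambda_1\|W\|_F^2\le\lambda_1k_2^2.
\]
Equality holds throughout exactly when $\|W\|_F=k_2$ and the rows of $W$ lie in the eigenspace of $\lambda_1$. The matrices listed in (b) have both properties. Conversely, suppose $W$ has both, and take a singular value decomposition $W=R\,\diag(s_1,\dots,s_m)\,A$ with $s_1\ge\dots\ge s_m\ge0$. Then $\sum_is_i^2=k_2^2$. The rows of $A$ with $s_i>0$ lie in the row space of $W$, so they are orthonormal eigenvectors for $\lambda_1$. In particular, $s_i>0$ forces $\lambda_i=\lambda_1$. The other rows of $A$ are multiplied by zero, so we may choose them to make $A=\eig_m(\Sigma)$.
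\end{proof}

\end{document}
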